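# Limits of Statistics-Free Control for Discrete Time Queueing Networks with Tight Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete time queueing networks with time average constraints. Arrivals, service and attributes are bounded, and the network state is finite valued, stationary, and has decaying memory. If the constraints can be met strictly, the drift-plus-penalty algorithm is known to give strong stability inside the capacity region without knowing the statistics. We show that, in general, no algorithm can do without this Slater condition. In a network with one queue and two constraints, every policy that is feasible on all Markov modulated Slater instances fails to be steady state stable on some interior instance. On that instance, a constant action meets the constraints with backlog at most 1. Such a network can be built from any resource set that is not a polyhedron, whereas drift-plus-penalty needs no Slater condition when the resource sets are polyhedra. In every network, one policy gives rate stability and mean rate stability on all interior instances. Finally, for a concave memory profile $\rho$, drift-plus-penalty is strongly stable on all interior instances of all networks if and only if $\sum_n \rho(n)/n^{3/2}<\infty$.

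## I. Introduction

This paper asks whether the capacity region of a network can be achieved by a single policy that does not know the network statistics. Neely [1] shows that, under mild assumptions, rate stability, mean rate stability, steady state stability and strong stability lead to the same capacity region. His achievability result [1, Theorem 7] uses the drift-plus-penalty algorithm, which needs no statistical knowledge and works for all processes with a *decaying memory property*. When there are time average constraints, that theorem also assumes that they can all be met strictly (Assumption A1). This is more than asking that the arrival rates be interior to the capacity region.

For i.i.d. and finite state Markov modulated processes, strictness is not needed for strong stability of the actual queues [2, Chapter 4]. One might therefore expect a better proof, or a better algorithm, to remove it under decaying memory. We show that this is impossible, and we determine how much can be saved. Our results concern bounded networks with finitely many state values. Call a policy *universal* for a form of stability if it provides that stability, and meets the constraints, for every stationary decaying memory process with interior arrival rates.

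We first show that every network has a universal policy for rate stability and mean rate stability. Its time average expected backlog can be kept below any prescribed function that tends to infinity, for all large times (Theorem 1). Our main result is that some networks have no universal policy for steady state stability, and hence none for strong stability (Theorem 3). Thus the four definitions separate when the statistics are unknown. The obstruction is geometric. It can be built from every non-polyhedral resource set, and it is absent for polyhedral ones (Theorem 2). We then find the exact amount of memory that drift-plus-penalty itself tolerates (Theorems 4 and 5). It can already fail when conditional averages settle to within $\delta$ in $O(1/\delta^2)$ slots.

For intuition, suppose a transmitter carries a background stream at rate $\log(1+P)$ using power $P\in[0,1]$. Its average rate must cover a random demand, and its average power must not exceed a random energy harvest. One additional mode, locked at power $P_0$, carries the stream and also serves a packet queue. If the mean harvest is $P_0$ and the mean demand is $\log(1+P_0)$, this mode can be used on every slot. Now move the two means to the midpoint of a chord of the rate-power curve that ends at $P_0$. By strict concavity, the mode can be used at most half of the time, *however short the chord is*. A slowly varying process can imitate the second situation for longer and longer periods, with shorter and shorter chords, while its true means are those of the first.

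Drift-plus-penalty extends the max-weight rule of [3]. The work in [4] sharpens the cost bound of [1] for Markov states, assuming slack in every queue. Failures of max-weight are known for heavy tailed traffic [5] and for certain multi-hop networks [6]. Those results concern a particular policy, while Theorem 3 applies to all policies.

Several of our tools come from other settings. Defeating a procedure with a limit of simple processes is a standard method in ergodic inference [7], [8], and the benefit of a known convergence rate there is studied in [9]. The discontinuity in the example is the phenomenon of Gale, Klee and Rockafellar [10] for convex functions on non-polyhedral sets. Distance to the optimal multipliers is used as a Lyapunov function in [11], and robustness of max-weight with finitely many schedules is shown in [12]. Comparison with delayed iterates is common for dependent data [13]. The series in Theorem 4 is a uniform version of the Maxwell–Woodroofe condition [14]. Our doubling argument is modeled on that of Peligrad and Utev [15], who also show that the condition is sharp for partial sums.

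## II. Network Model

### A. Queues and Stability

The network state $\omega(t)$ takes values in a finite set $\Omega$. On each slot $t\in\{0,1,2,\ldots\}$ the controller observes $\omega(t)$ and chooses $\alpha(t)$ from a compact metric space $\mathcal A_{\omega(t)}$. The state determines exogenous arrivals $a_k(t)\ge0$. The state and action determine additional arrivals $y_k(t)\ge 0$, service $b_k(t)\ge0$, constraint values $g_l(t)$, and a cost $f(t)\in[f_{min},f_{max}]$. All are continuous in the action. The $K$ queues start empty and satisfy
$$Q_k(t+1)=\max[Q_k(t)-b_k(t),0]+y_k(t)+a_k(t).$$
The constraints are
$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{g_l(\tau)\}\le0,\qquad l\in\{1,\ldots,L\}.\tag{1}$$

A *network* consists of these sets and functions, and does not include the law of $\omega(t)$. A *policy* is any measurable causal rule, possibly using a random seed independent of the state process. The history $H(t)$ consists of the seed and $\omega(0),\ldots,\omega(t-1)$.

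As in [1], a queue is:

- *rate stable* if $Q(t)/t\to0$ with probability 1;
- *mean rate stable* if $\mathbb E\{Q(t)\}/t\to0$;
- *steady state stable* if $\lim_{M\to\infty}\limsup_{t}\frac1t\sum_{\tau<t}Pr[Q(\tau)>M]=0$;
- *strongly stable* if $\limsup_t\frac1t\sum_{\tau<t}\mathbb E\{Q(\tau)\}<\infty$.

With bounded arrivals and non-negative service, strong stability implies the other three, and steady state stability implies mean rate stability [1, Theorems 4 and 5]. A policy is *feasible* for a process if it satisfies (1) and makes all $Q_k(t)$ mean rate stable. We write
$$\overline Q(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}\sum_{k=1}^K\mathbb E\{Q_k(\tau)\}.$$

Define the net input $u(t)=\hat u(\alpha(t),\omega(t))\triangleq(a(t)+y(t)-b(t),\,g(t))\in\mathbb R^{K+L}$. Fix $G\ge1$ such that $\sum_k[(a_k+y_k)^2+b_k^2]+\sum_l g_l^2\le G^2$ for all states and actions. The Euclidean norm is $|\cdot|$ and the $\ell^1$ norm is $|\cdot|_1$.

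### B. The Decaying Memory Property

Let $\omega(t)$ be stationary with distribution $\pi$. A non-decreasing function $\rho$ is a *memory profile* of the process if, for all $t\ge0$ and $n\ge1$, with probability 1:
$$\sum_{\omega\in\Omega}\left|\sum_{\tau=t}^{t+n-1}\big(Pr[\omega(\tau)=\omega\mid H(t)]-\pi(\omega)\big)\right|\le\rho(n).$$
The process has *decaying memory* if it has a profile with $\rho(n)/n\to0$. It is *Markov modulated* if it is a function of a stationary, irreducible, aperiodic, finite state Markov chain. Such a process has a bounded profile.

For $\Phi:\Omega\to\mathbb R$, let $\|\Phi\|=\max_\omega|\Phi(\omega)|$ and $\pi\Phi=\sum_\omega\pi(\omega)\Phi(\omega)$. If $\Phi$ is a random function determined by $H(t)$, then
$$\left|\sum_{\tau=t}^{t+n-1}\mathbb E\{\Phi(\omega(\tau))-\pi\Phi\mid H(t)\}\right|\le\rho(n)\|\Phi\|.\tag{2}$$
Thus our definition implies the decaying memory property of [1]. Our boundedness, finite state and memory assumptions are more restrictive than those of [1]. This strengthens the counter-examples, but the positive results are claimed only in the present model.

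**Lemma 1.** (Slowly Varying Weights) Let $\Phi_\tau$ be bounded random functions, with $\Phi_\tau$ determined by $H(\tau)$ and $\Phi_\tau=0$ for $\tau\le0$. For all positive integers $t,T$:
$$\sum_{\tau=0}^{t-1}\mathbb E\{\Phi_\tau(\omega(\tau))-\pi\Phi_\tau\}\le\frac{\rho(T)}T\sum_{\tau=0}^{t-1}\mathbb E\|\Phi_\tau\|+T\sum_{\tau=1}^{t-1}\mathbb E\|\Phi_\tau-\Phi_{\tau-1}\|.$$

*Proof.* Let $v=\sum_{\tau=1}^{t-1}\mathbb E\|\Phi_\tau-\Phi_{\tau-1}\|$. Replacing every $\Phi_\tau$ on the left by $\Phi_{\tau-i}$ changes the left side by at most $2iv$. Average over $i\in\{0,\ldots,T-1\}$, so that the error is at most $Tv$. Now group the terms by $s=\tau-i$. Each $s\ge1$ appears with at most $T$ consecutive slots starting at $s$. By (2), it contributes at most $\rho(T)\mathbb E\|\Phi_s\|/T$. ∎

### C. The Capacity Region and Universal Policies

An *$\omega$-only policy* chooses its action as a fixed randomized function of $\omega(t)$. Let $u^*(\omega)$ be its expected net input in state $\omega$, and let $\overline u^*=\sum_\omega\pi(\omega)u^*(\omega)$.

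*Assumption A0:* For some $d>0$ and some $\omega$-only policy, the $K$ queue components of $\overline u^*$ are at most $-d$, and the $L$ constraint components are at most $0$.

The set of possible vectors $\overline u^*$ is compact. Hence A0 says exactly that the arrival rate vector remains in the capacity region when $d$ is added to each entry, which is the definition of an interior point in [1]. *Assumption A1* of [1] additionally requires the constraint components to be strictly negative.

**Definition 1.** A process is *admissible* for a network if it is stationary, has decaying memory, and satisfies A0. A policy is *universal* for a form of stability if, for every admissible process, it satisfies (1) and makes all $Q_k(t)$ stable in that sense.

### D. The Drift-Plus-Penalty Algorithm

Define virtual queues by $Z_l(0)=0$ and $Z_l(t+1)=\max[Z_l(t)+g_l(t),0]$. Since $\sum_{\tau<t}g_l(\tau)\le Z_l(t)$, the constraints (1) hold whenever $\mathbb E|Z(t)|^2=o(t^2)$. Let $\Theta(t)=(Q(t),Z(t))$. Both $|u(t)|$ and $|\Theta(t+1)-\Theta(t)|$ are at most $G$.

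Given $V,C\ge0$, the drift-plus-penalty algorithm chooses an action that comes within $C$ of minimizing $Vf(t)+\Theta(t)\cdot u(t)$. Define $B\triangleq G^2+C+V(f_{max}-f_{min})$, and for $\theta=(q,z)\ge0$ define
$$W(\theta,\omega)\triangleq\min_{\alpha\in\mathcal A_\omega}\theta\cdot\hat u(\alpha,\omega),\qquad\Gamma(\theta)\triangleq-\sum_\omega\pi(\omega)W(\theta,\omega).$$
Both functions are $G$-Lipschitz in $\theta$ and vanish at $\theta=0$. Because $W(\theta,\omega)\le\theta\cdot u^*(\omega)$, Assumption A0 gives
$$\Gamma(q,z)\ge d\,|q|_1\ge0.\tag{3}$$

**Lemma 2.** (Sample Path Drift) Under drift-plus-penalty, for all $t$ and all $\theta\ge0$:
$$\tfrac12|\Theta(t+1)-\theta|^2-\tfrac12|\Theta(t)-\theta|^2\le B+W(\Theta(t),\omega(t))-W(\theta,\omega(t)).$$

*Proof.* Write $\Theta(t+1)=\Theta(t)+u(t)+\ell(t)$. The components of $\ell(t)$ are $(b_k-Q_k)^+$ and $(-g_l-Z_l)^+$. Thus $\theta\cdot\ell(t)\ge0$ and $\Theta(t)\cdot\ell(t)\le G^2/4$. The left side is therefore at most $G^2+(\Theta(t)-\theta)\cdot u(t)$. The algorithm ensures $\Theta(t)\cdot u(t)\le W(\Theta(t),\omega(t))+B-G^2$, and by definition $\theta\cdot u(t)\ge W(\theta,\omega(t))$. ∎

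## III. Rate Stability

Call $r(t)$ a *growth function* if $r(0)=1$, $r$ is non-decreasing and unbounded, and $w(t)\triangleq r(t)/(t+1)$ is non-increasing. Growth functions can be arbitrarily slow. Indeed, for any non-decreasing $h\ge1$ that tends to infinity, the recursion $r(t+1)=\min[r(t)\frac{t+2}{t+1},h(t+1)]$ gives one with $r\le h$.

The *weighted algorithm* chooses an action that minimizes $(Q(t),w(t)Z(t))\cdot u(t)$.

**Theorem 1.** (Universal Rate Stability) Consider any network and any growth function $r$.

(a) For every admissible process, the weighted algorithm satisfies (1) and has $\overline Q(t)=o(r(t))$.

(b) If $r(t)=O(\sqrt t)$, it is universal for rate stability and mean rate stability.

(c) For each $\rho$ with $\rho(n)/n\to0$, some growth function gives strong stability for every admissible process with profile $\rho$.

*Proof.* See Appendix A. ∎

Part (c) shows that the capacity region is the same under all four definitions, even without A1. The only statistical knowledge it uses is a bound on how fast memory decays. The next section shows what happens when no such bound is known.

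## IV. Stronger Forms of Stability

Let $\mathcal X_\omega\subset\mathbb R^L$ be the set of constraint vectors $g$ that the actions can produce in state $\omega$. The *resource set* of that state is
$$\mathcal R_\omega\triangleq\operatorname{conv}\mathcal X_\omega+\mathbb R_+^L.$$
It is a polyhedron if $L\le1$ or if the action set is finite.

**Theorem 2.** (Polyhedral Resource Sets) If every $\mathcal R_\omega$ is a polyhedron, then drift-plus-penalty is universal for strong stability, for all $V,C\ge0$.

*Proof.* Fix an admissible process. Sum Lemma 2 with $\theta=0$ and apply Lemma 1 to $\Phi_\tau=W(\Theta(\tau),\cdot)$. Here $\pi\Phi_\tau\le0$ by (3), $\|\Phi_\tau\|\le G^2\tau$, and $\|\Phi_\tau-\Phi_{\tau-1}\|\le G^2$. Hence
$$\tfrac12\mathbb E|\Theta(t)|^2\le(B+G^2T)t+G^2t^2\rho(T)/T.$$
Since $T$ is arbitrary, $\mathbb E|\Theta(t)|^2=o(t^2)$, and (1) follows. This step holds in every network.

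We use Hoffman's bound [16]: the distance from a point to a non-empty polyhedron, defined by finitely many linear inequalities, is at most a constant times the largest violation of those inequalities. By hypothesis, $\Gamma(0,z)$ is a maximum of finitely many linear functions on $z\ge0$. By (3), it vanishes on the polyhedral cone $\mathcal N=\{z\ge0:\Gamma(0,z)\le0\}$. So there is a constant $\kappa$ with $\operatorname{dist}(z,\mathcal N)\le\kappa\Gamma(0,z)$ for all $z\ge0$.

Let $\Pi$ be the projection onto $\{0\}\times\mathcal N$, and let $D(\theta)=|\theta-\Pi\theta|$. Then
$$|q|\le D(q,z)\le|q|+\kappa\big(\Gamma(q,z)+G|q|\big).$$
Together with (3), this gives $\Gamma\ge\mu D$ for some $\mu>0$.

Now set $\Phi_\tau=W(\Theta(\tau),\cdot)-W(\Pi\Theta(\tau),\cdot)$. Lemma 2 with $\theta=\Pi\Theta(\tau)$ yields
$$\tfrac12D(\Theta(\tau+1))^2-\tfrac12D(\Theta(\tau))^2\le B+\Phi_\tau(\omega(\tau)).$$
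We have $\pi\Phi_\tau\le-\mu D(\Theta(\tau))$ and $\|\Phi_\tau\|\le GD(\Theta(\tau))$. Since $\Pi$ is non-expansive, $\|\Phi_\tau-\Phi_{\tau-1}\|\le2G^2$. Choose $T$ with $G\rho(T)/T\le\mu/2$. Summing and using Lemma 1 gives
$$\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{D(\Theta(\tau))\}\le\frac{2(B+2G^2T)}\mu.$$
Strong stability follows because $|Q(\tau)|\le D(\Theta(\tau))$. ∎

**Theorem 3.** (No Universal Policy) Let $\mathcal X\subset\mathbb R^L$ be compact, and suppose $\mathcal R=\operatorname{conv}\mathcal X+\mathbb R^L_+$ is not a polyhedron. There is a network with one queue, whose resource sets are all translates of $\mathcal R$, with the following property. Take any policy that is feasible for every Markov modulated process satisfying A1. Then there is an admissible process for which:

(a) A constant action satisfies (1), satisfies A0 with $d=1/2$, and keeps $Q(t)\le1$ for all $t$.

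(b) Under the given policy, for every $M$:
$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}Pr[Q(\tau)>M]=1.$$

*Proof.* See Section V. ∎

Two constraints suffice, as shown by $\mathcal X=\{(-\log(1+P),P):0\le P\le1\}$. By Theorem 2, one constraint does not. By Theorem 1(a), no rate of backlog growth can be forced on all policies.

**Corollary 1.** Let $\mathcal X\subset\mathbb R^L$ be non-empty and compact, and let $\mathcal R=\operatorname{conv}\mathcal X+\mathbb R_+^L$. Consider the class of networks whose resource sets are all translates of $\mathcal R$. The following are equivalent:

1. $\mathcal R$ is a polyhedron.
2. Drift-plus-penalty is universal for strong stability in every network of the class.
3. Every network of the class has a universal policy for steady state stability.

*Proof.* Theorem 2 shows that 1 implies 2, and 2 clearly implies 3. A universal policy for steady state stability is feasible for every admissible process, including the Markov modulated ones that satisfy A1. If 1 fails, Theorem 3 gives a network with no such policy. ∎

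The corollary concerns the whole class. A particular network with a curved resource set may still have a universal policy.

## V. A Counter-Example for All Policies

### A. The Network

A closed convex set containing no line is the convex hull of its extreme points plus its recession cone [17, Theorem 18.5]. Since $\mathcal R$ has recession cone $\mathbb R_+^L$ and is not a polyhedron, it has infinitely many extreme points. These lie in $\mathcal X$, so they accumulate at a point of $\mathcal X$. Translate that point to the origin. Then $0\in\mathcal X$, and $\mathcal R$ has non-zero extreme points arbitrarily close to $0$.

The state is $\omega(t)=(c(t),e(t))$, with a channel value $c(t)\in\{1,2\}$ and a budget vector $e(t)\in\{-2,2\}^L$. One packet arrives on every slot, and $y(t)=f(t)=0$. The actions are:

- *Serve:* $b(t)=c(t)$ and $g(t)=-e(t)$.
- *Use $x$*, for any $x\in\mathcal X$: $b(t)=0$ and $g(t)=x-e(t)$.

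The resource set in state $(c,e)$ is $\mathcal R-e$, as required.

Let $m(t)$ be a stationary process in $\mathbb R^L$ with $|m(t)|_1\le1$. The state process *driven by* $m(t)$ is defined as follows. Take $c(t)$ uniform on $\{1,2\}$ and $U_l(t)$ uniform on $[-2,2]$, all mutually independent and independent of $m(\cdot)$. Set $e_l(t)=2$ if $U_l(t)\le m_l(t)$, and $e_l(t)=-2$ otherwise. Then $\mathbb E\{e(t)\}=\mathbb E\{m(t)\}$. If two driving values $m,m'$ are used with the same $c(t)$ and $U(t)$, the resulting states differ with probability at most $|m-m'|_1/4$.

### B. Small Changes of Budget Force Large Backlog

**Lemma 3.** For every integer $M\ge1$ and all $\eta,\sigma\in(0,1)$, there is a vector $v$ with $|v|_1\le\sigma$ such that the following holds whenever $\mathbb E\{m(t)\}=v$. The driven process satisfies A1, and every policy that is feasible for it has
$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}Pr[Q(\tau)\le M]\le\eta.$$

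*Proof.* Take an extreme point $x\ne0$ of $\mathcal R$ with $|x|_1\le\sigma$. Set $v=x/2+\epsilon\mathbf 1$, where $0<\epsilon\le\sigma/(2L)$ is chosen below.

To check A1, serve when $c(t)=2$, serve with probability $2s$ when $c(t)=1$, and otherwise use $x$. The mean service is $1+s$. The mean constraint vector is $-sx-\epsilon\mathbf 1$, which is strictly negative for small $s>0$.

Let $p(\epsilon)$ be the largest $p\in[0,1]$ such that $(1-p)x'\le v$ for some $x'\in\operatorname{conv}\mathcal X$. We claim that $\limsup_{\epsilon\to0}p(\epsilon)\le1/2$. Otherwise, compactness gives $p>1/2$, $x'\in\operatorname{conv}\mathcal X$ and $\nu\ge0$ such that
$$x=(2p-1)\cdot0+(2-2p)x'+\nu.$$
Both $x+\nu$ and $x-\nu$ lie in $\mathcal R$, so extremality forces $\nu=0$. Then $x$ is a convex combination of points of $\mathcal R$ with positive weight on $0$. This forces $x=0$, a contradiction. We can therefore fix $\epsilon$ so that $p(\epsilon)\le1/2+\eta'$, where $\eta'=\eta/(M2^M)$.

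Consider a feasible policy. Among the first $t$ slots, let $p_t$ be the expected fraction on which it serves, and let $q_t$ be the expected fraction on which two packets depart. The time average expected constraint vector is $(1-p_t)x'_t-v$ for some $x'_t\in\operatorname{conv}\mathcal X$. By (1) and compactness, $\limsup p_t\le1/2+\eta'$. The expected number of departures is at most $t(p_t+q_t)$, so mean rate stability gives $\liminf(p_t+q_t)\ge1$. Hence $\liminf q_t\ge1/2-\eta'$.

Call slot $\tau$ *wasted* if $c(\tau)=2$ and fewer than two packets depart. The expected fraction of wasted slots is $1/2-q_t$, whose $\limsup$ is at most $\eta'$. Suppose $Q(\tau)\le M$ and the channel equals 2 on slots $\tau,\ldots,\tau+M-1$. One of these slots must be wasted. Otherwise the backlog falls by one on each of them, contradicting $Q(\tau+M)\ge1$. These channel values are independent of $Q(\tau)$, and so
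$$2^{-M}Pr[Q(\tau)\le M]\le\sum_{i=0}^{M-1}Pr[\text{slot }\tau+i\text{ is wasted}].$$
Averaging over $\tau$ proves the result. ∎

### C. Proof of Theorem 3

Fix a policy as in the theorem. We construct vectors $v_j$, horizons $n_j$, and independent stationary two-state chains $s_j(t)$, for $j\ge1$ and $t\in\mathbb Z$. The stationary law of $s_j$ is
$$Pr[s_j(t)=1]=1-2^{-j},\qquad Pr[s_j(t)=1-2^j]=2^{-j},$$
which has mean zero. On each slot, the chain is redrawn from this law with probability $\delta_j$, and otherwise keeps its value.

Set $n_0=1$, and suppose stages $1,\ldots,j-1$ are complete. Let $v_j$ be the vector of Lemma 3 for $M=j$, $\eta=2^{-j-1}$ and $\sigma=4^{-j}/n_{j-1}$. Define *test process $j$* as the process driven by
$$m^{(j)}(t)=v_j+\sum_{i<j}v_is_i(t).$$
We have $|m^{(j)}(t)|_1\le\sum_i2^{-i}=1$ and $\mathbb E\{m^{(j)}(t)\}=v_j$. The vector $(s_1(t),\ldots,s_{j-1}(t),\omega(t))$ is a finite Markov chain with positive transition probabilities. Thus test process $j$ is Markov modulated and satisfies A1, so the policy is feasible for it. By Lemma 3, there is an $n_j>n_{j-1}$ such that, under test process $j$:
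$$\frac1{n_j}\sum_{\tau=0}^{n_j-1}Pr[Q(\tau)\le j]\le2^{-j}.\tag{4}$$
Complete stage $j$ by setting $\delta_j=2^{-j}/n_j$.

The final process is the stationary process driven by
$$m(t)=\sum_{j\ge1}v_js_j(t).$$
Again $|m(t)|_1\le1$, and now $\mathbb E\{m(t)\}=0$.

*Decaying memory.* Fix $t$ and $i\ge0$. In $m(t+i)$, replace each chain that was not redrawn on slots $t,\ldots,t+i$ by a fresh draw from its stationary law. The resulting state has law $\pi$ and is independent of everything before slot $t$. Replacing chain $j$ changes the driving value by at most $2^j|v_j|_1\le2^{-j}$ in $\ell^1$ norm. Therefore
$$\sum_\omega\big|Pr[\omega(t+i)=\omega\mid H(t)]-\pi(\omega)\big|\le\sum_{j\ge1}2^{-j}(1-\delta_j)^{i+1}.$$
The right side tends to zero as $i\to\infty$. Summing over $i<n$ gives a profile that is $o(n)$.

*Part (a).* Serving on every slot gives $\mathbb E\{g(t)\}=0$, mean service $3/2$, and $Q(t)=1$ for $t\ge1$. In particular, the process is admissible.

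*Part (b).* With probability at least $1-2\cdot2^{-j}$, we have $s_j(\tau)=1$ for all $0\le\tau<n_j$. On this event, for these slots:
$$|m(\tau)-m^{(j)}(\tau)|_1\le\sum_{i>j}\frac{2^{-i}}{n_{i-1}}\le\frac{2^{-j}}{n_j}.$$
Run the final process and test process $j$ with the same chains, channel values, uniform variables and policy seed. Their first $n_j$ states agree except with probability at most $3\cdot2^{-j}$, and so do their backlogs. By (4), the final process satisfies
$$\frac1{n_j}\sum_{\tau=0}^{n_j-1}Pr[Q(\tau)\le j]\le4\cdot2^{-j}.$$
Letting $j\to\infty$ proves (b). ∎

## VI. Algorithm Performance without Assumption A1

The process above depends on the policy, and its memory may decay very slowly. For drift-plus-penalty we can say exactly how slow is too slow. Define
$$S(t)\triangleq\sum_{j=0}^{\lceil\log_2t\rceil}2^{-j/2}\rho(2^j).$$
Since $\rho$ is non-decreasing, $S(t)$ is bounded if and only if
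$$\sum_{n=1}^\infty\frac{\rho(n)}{n^{3/2}}<\infty.\tag{5}$$

**Theorem 4.** (Backlog Bound) For any network and any admissible process with profile $\rho$, drift-plus-penalty satisfies (1) and, for all $t\ge1$:
$$\overline Q(t)\le\frac2d\left(\sqrt B+G\,S(t)\right)^2.$$
In particular, (5) implies that all actual queues are strongly stable.

*Proof.* See Appendix B. ∎

For the converse, fix $p\in(1,2]$ and consider the following network. There is one queue, with one arrival per slot. The state is $\omega(t)\in\{-1,1\}$, and $y(t)=f(t)=0$. The actions are:

- *Serve:* $b(t)=2$ and $g(t)=(\omega(t),0)$.
- *Use $\gamma$*, for any $\gamma\in[0,1]$: $b(t)=0$ and $g(t)=(\omega(t)-\gamma,\gamma^p)$.

If $\omega(t)$ has mean zero, then serving on every slot satisfies (1), satisfies A0 with $d=1$, and keeps $Q(t)\le1$.

**Theorem 5.** (Sharpness) Let $\rho$ be concave and non-decreasing, with $\rho(0)=0$, $\rho(1)\ge1$ and $\rho(n)/n\to0$. The network above has a zero mean admissible process with profile $\rho$ such that, under drift-plus-penalty with any $V,C\ge0$:

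(a) If (5) fails, then $\overline Q(t)\to\infty$.

(b) If $\rho(n)=\sqrt n$, then $\liminf_t\overline Q(t)/\log^2t>0$.

(c) If $\rho(n)=n^\beta$ with $1/2<\beta<1$, then $\liminf_t\overline Q(t)/t^{(2\beta-1)/p}>0$.

*Proof.* See Appendix C. ∎

For such profiles, (5) is therefore necessary and sufficient for drift-plus-penalty to give strong stability in every network and for every admissible process with that profile. When $\rho(n)=\sqrt n$, Theorem 4 gives $O(\log^2t)$, which matches (b). This profile corresponds to frames of length $O(1/\delta^2)$ in the decaying memory property of [1]. In case (c), Theorem 4 gives $O(t^{2\beta-1})$. That exponent cannot be lowered, since $p$ can be arbitrarily close to 1.

## Appendix A — Proof of Theorem 1

Let $\Psi(t)=\frac12|Q(t)|^2+\frac12w(t)|Z(t)|^2$ and $P(t)=w(t)Z(t)$. Write $u^*=(u_Q^*,g^*)$ for the policy in A0. Apply the expansion in the proof of Lemma 2 to each coordinate, with $\theta=0$. Since $w(t+1)\le w(t)\le1$, the minimizing property of the algorithm gives
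$$\Psi(t+1)-\Psi(t)\le G^2+Q(t)\cdot u^*_Q(\omega(t))+P(t)\cdot g^*(\omega(t)).\tag{6}$$

First take $\Phi_\tau=Q(\tau)\cdot u_Q^*(\cdot)$. Then $\pi\Phi_\tau\le-d|Q(\tau)|_1$, $\|\Phi_\tau\|\le G|Q(\tau)|_1$, and $\|\Phi_\tau-\Phi_{\tau-1}\|\le G^2$. Choose $T_0$ with $G\rho(T_0)/T_0\le d/2$. Lemma 1 gives
$$\frac1t\sum_{\tau<t}\mathbb E\{Q(\tau)\cdot u^*_Q(\omega(\tau))\}\le G^2T_0-\frac d2\overline Q(t).$$

Next take $\Phi_\tau=P(\tau)\cdot g^*(\cdot)$. Then $\pi\Phi_\tau\le0$ and $\|\Phi_\tau\|\le G^2r(\tau)$. Because $r$ is non-decreasing, $\tau(w(\tau-1)-w(\tau))\le w(\tau)$. Together with $|Z(\tau-1)|\le G\tau$, this gives $|P(\tau)-P(\tau-1)|\le2Gw(\tau)$. Also $\sum_{\tau=1}^{t-1}w(\tau)\le r(t)\log t$. Lemma 1 with $T=\lceil\sqrt t\rceil$ gives
$$\frac1t\sum_{\tau<t}\mathbb E\{P(\tau)\cdot g^*(\omega(\tau))\}\le G^2r(t)\zeta(t),\qquad\zeta(t)\triangleq\frac{\rho(T)}T+\frac{2T\log t}t.$$
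Note that $\zeta(t)\to0$. Summing (6) yields
$$\frac{r(t)\,\mathbb E|Z(t)|^2}{2t(t+1)}+\frac d2\overline Q(t)\le G^2\big(1+T_0+r(t)\zeta(t)\big).$$
The right side is $o(r(t))$. Hence $\mathbb E|Z(t)|^2=o(t^2)$ and $\overline Q(t)=o(r(t))$, proving (a). The function $\zeta$ depends only on $\rho$, so choosing $r(t)=O(1/\zeta(t))$ proves (c).

For (b) we use geometrically growing frames, as in [1, Appendix C]. Fix $\epsilon\in(0,1)$. If $Q_k(s)\ge\epsilon n$ for some $s\in[n,2n]$, then $Q_k\ge\epsilon n/2$ on at least $\epsilon n/(2G)$ slots before $3n$. Hence $\sum_{\tau<3n}Q_k(\tau)\ge\epsilon^2n^2/(4G)$. By (a), this sum has expectation $O(n^{3/2})$, so the event has probability $O(n^{-1/2})$. The Borel–Cantelli lemma along $n=2^i$ gives rate stability. Since $Q_k(t)/t\le G$, bounded convergence gives mean rate stability. ∎

## Appendix B — Proof of Theorem 4

The constraints (1) were established in the first step of the proof of Theorem 2. Fix $t$, and set $\Theta(s)=0$ for $s<0$. Define
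$$\xi(\theta,\tau)\triangleq W(\theta,\omega(\tau))+\Gamma(\theta),\qquad A(m)\triangleq\frac1{mt}\sum_{\tau=0}^{t-1}\sum_{i=0}^{m-1}\mathbb E\{\xi(\Theta(\tau-i),\tau)\}.$$
Summing Lemma 2 with $\theta=0$ and using (3) gives
$$d\,\overline Q(t)\le B+A(1).\tag{7}$$

*Movement over $m$ slots.* For $1-m\le s\le t-1$, let $I_s=[s,s+m)\cap[0,t)$. At the first slot of $I_s$ the queue vector equals $\Theta(s)$. Summing Lemma 2 over $I_s$ with $\theta=\Theta(s)$ gives
$$\tfrac12|\Theta(\min[s+m,t])-\Theta(s)|^2\le\sum_{\tau\in I_s}\big[B+\xi(\Theta(\tau),\tau)-\xi(\Theta(s),\tau)+\Gamma(\Theta(s))-\Gamma(\Theta(\tau))\big].$$
Now sum over $s$. The pairs $(s,\tau)$ that occur are exactly $(\tau-i,\tau)$ with $0\le\tau<t$ and $0\le i<m$. Since $\Gamma\ge0$ and $\Gamma(0)=0$, for each $i$ we have
$$\sum_{\tau=0}^{t-1}\Gamma(\Theta(\tau-i))\le\sum_{\tau=0}^{t-1}\Gamma(\Theta(\tau)).$$
So the $\Gamma$ terms can be dropped. Keeping only those $s$ with $s+m\le t$ on the left, we obtain
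$$\frac1t\sum_{s=1}^t\mathbb E|\Theta(s)-\Theta(s-m)|^2\le2m\big(B+A(1)-A(m)\big).\tag{8}$$

*Doubling the delay.* From the definition of $A$:
$$A(m)-A(2m)=\frac1{2mt}\sum_{s=1}^{t-1}\sum_{\tau\in I_s}\mathbb E\{\xi(\Theta(s),\tau)-\xi(\Theta(s-m),\tau)\}.$$
The function $W(\Theta(s),\cdot)-W(\Theta(s-m),\cdot)$ is determined by $H(s)$ and has norm at most $G|\Theta(s)-\Theta(s-m)|$. Using (2), the Cauchy–Schwarz inequality, and (8):
$$|A(m)-A(2m)|\le\frac{G\rho(m)}{\sqrt m}\sqrt{B+A(1)-A(m)}.\tag{9}$$

*Summing over scales.* Let $E_j=B+\sum_{i=0}^{j-1}|A(2^i)-A(2^{i+1})|$. Then $B+A(1)-A(2^j)\le E_j$, so (9) implies
$$\sqrt{E_{j+1}}\le\sqrt{E_j}+G2^{-j/2}\rho(2^j).$$
With $J=\lceil\log_2t\rceil$, it follows that $\sqrt{E_{J+1}}\le\sqrt B+GS(t)$.

Terms with $i\ge t$ vanish in the definition of $A$. Hence $A(2^{J+1})=A(2^J)/2$, and $|A(2^J)|=2(E_{J+1}-E_J)$. Therefore
$$B+A(1)\le E_J+|A(2^J)|\le2E_{J+1}.$$
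Substituting into (7) proves the theorem. ∎

## Appendix C — Proof of Theorem 5

The assumptions on $\rho$ ensure that there is a positive integer valued random variable $R$ with
$$Pr[R\ge n]=\frac{\rho(n)-\rho(n-1)}{\rho(1)},\qquad n\ge1.$$
For $t\in\mathbb Z$, take copies $R(t)$ of $R$ and standard Gaussian variables $N(t)$, all independent. Define the stationary zero mean process
$$\omega(t)=\operatorname{sign}\big(N(t)+N(t-1)+\cdots+N(t-R(t)+1)\big).$$
Let $X_n=\sum_{\tau=0}^{n-1}\omega(\tau)$ and $F(x)=\mathbb E\{\sqrt R\,1\{R\le x\}\}$.

**Lemma 4.** The process has profile $\rho$, and $\mathbb E\{X_n^+\}\ge\sqrt n\,F(n)/6$.

*Proof.* Given $R(t+i)\le i+1$, the sign $\omega(t+i)$ is symmetric and independent of $H(t)$. Hence $|\mathbb E\{\omega(t+i)\mid H(t)\}|\le Pr[R\ge i+1]$. Summing over $i<n$ gives at most $\rho(n)/\rho(1)\le\rho(n)$. For a symmetric $\pm1$ process, this is the profile inequality.

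Let $Y=\sum_{s=-n}^{n-1}N(s)$. For centered jointly Gaussian variables with correlation $\varrho\ge0$, the expected product of their signs is $\arcsin(\varrho)/\arcsin(1)\ge\varrho/2$ (Sheppard's formula). Fix $0\le\tau<n$ and condition on $R(\tau)=m$. The sum defining $\omega(\tau)$ has non-negative correlation with $Y$, equal to $\sqrt{m/(2n)}$ when $m\le n$. Therefore
$$2\,\mathbb E\{X_n^+\}=\mathbb E|X_n|\ge\mathbb E\{X_n\operatorname{sign}Y\}\ge\frac{nF(n)}{2\sqrt{2n}}.$$
The bound follows because $4\sqrt2<6$. ∎

Below, $\kappa$ denotes a positive constant that depends only on $p$ and $C$, and may change from line to line. Let $\gamma(t)$ be the value used on slot $t$, with $\gamma(t)=0$ when the algorithm serves. Define
$$\phi(t)\triangleq\max_{0\le\gamma\le1}\big[Z_1(t)\gamma-Z_2(t)\gamma^p\big].$$

**Lemma 5.** For all $t$:
$$\phi(t)\le2Q(t)+C+3,\qquad Z_2(t+1)^2-Z_2(t)^2\le\kappa(1+Q(t)).$$

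*Proof.* Assign the gain $2Q(t)$ to serving, and the gain $Z_1(t)\gamma-Z_2(t)\gamma^p$ to using $\gamma$. The algorithm comes within $C$ of the largest gain.

We prove the first bound by induction. It holds at $t=0$. On each slot $Z_1$ increases by at most 1 and $Z_2$ does not decrease, so $\phi(t+1)\le\phi(t)+1$. If the algorithm does not serve, then $Q(t+1)=Q(t)+1$ and the bound is preserved. If it serves, then $\phi(t)\le2Q(t)+C$ and $Q(t+1)\ge Q(t)-1$, which again gives the bound at $t+1$.

Suppose the algorithm uses $\gamma$ on slot $t$. Then $Z_1\gamma-Z_2\gamma^p\ge\phi-C$. Testing $\gamma/2$ in the definition of $\phi$ gives $Z_1\gamma-2^{1-p}Z_2\gamma^p\le2\phi$. Subtracting:
$$(1-2^{1-p})Z_2(t)\gamma(t)^p\le\phi(t)+C.$$
This also holds on serving slots. The second bound follows from $Z_2(t+1)=Z_2(t)+\gamma(t)^p$ and the first bound. ∎

*Proof (Theorem 5).* Fix $t\ge4$ and let $M=1+\overline Q(t)$. Since $Q(\tau)\le\tau$, we have $1\le M\le t$. Set $h=(M/t)^{1/(2p)}\le1$. Summing the second bound of Lemma 5 gives
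$$\mathbb E\{Z_2(t)\}\le\kappa\sqrt{tM}=\kappa th^p.$$
Since $Z_2(t)=\sum_{\tau<t}\gamma(\tau)^p$, Jensen's inequality gives
$$\frac1t\sum_{\tau<t}\mathbb E\{\gamma(\tau)\}\le\kappa h.\tag{10}$$
Testing $\gamma=h$ in the definition of $\phi$ gives $Z_1(\tau)\le\phi(\tau)/h+Z_2(t)h^{p-1}$ for $\tau<t$. By Lemma 5 and the identity $th^{2p}=M$:
$$\frac1t\sum_{\tau<t}\mathbb E\{Z_1(\tau)\}\le\kappa M/h.\tag{11}$$

The update of $Z_1$ implies, for all $s\ge0$ and $n\ge1$:
$$\Big(\sum_{\tau=s}^{s+n-1}\omega(\tau)\Big)^+\le Z_1(s+n)+\sum_{\tau=s}^{s+n-1}\gamma(\tau).$$
For $n\le t/2$, average this over $s\in\{0,\ldots,t-n-1\}$. Stationarity, (10) and (11) give
$$\mathbb E\{X_n^+\}\le\kappa(M/h+nh).$$

Choose $n=\lfloor M/(2h^2)\rfloor$. The quantity $M/h^2=M^{1-1/p}t^{1/p}$ lies between $t^{1/p}\ge2$ and $t$. Hence $M/(4h^2)\le n\le t/2$, and $M/h+nh\le3\sqrt{Mn}$. Lemma 4 now gives $F(n)\le\kappa\sqrt M$. Since $n\ge\lfloor t^{1/p}/2\rfloor$, we conclude that
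$$1+\overline Q(t)\ge F(t^{1/p}/2)^2/\kappa.\tag{12}$$

For (a), note that $\rho(n)=\rho(1)\mathbb E\{\min[n,R]\}$ and $\sum_{j\ge0}2^{-j/2}\min[2^j,R]\le7\sqrt R$. If (5) fails, it follows that $\mathbb E\{\sqrt R\}=\infty$. Thus $F(x)\to\infty$, and (12) gives $\overline Q(t)\to\infty$.

For (b) and (c), let $\rho(n)=n^\beta$. Then
$$Pr[R=m]=2m^\beta-(m-1)^\beta-(m+1)^\beta\ge\beta(1-\beta)(m+1)^{\beta-2}.$$
For large $x$, $F(x)$ is therefore at least a constant times $\log x$ when $\beta=1/2$, and at least a constant times $x^{\beta-1/2}$ when $\beta>1/2$. Substituting into (12) completes the proof. ∎

## References

[1] M. J. Neely. Stability and capacity regions for discrete time queueing networks. arXiv:1003.3396, 2010.

[2] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, vol. 37, no. 12, 1992.

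[4] L. Huang and M. J. Neely. Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics. arXiv:1008.0200, 2010.

[5] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Max-weight scheduling in queueing networks with heavy-tailed traffic. arXiv:1108.0370, 2011.

[6] M. Bramson, B. D'Auria, and N. Walton. Stability and instability of the MaxWeight policy. arXiv:1909.10825, 2019.

[7] D. S. Ornstein and B. Weiss. How sampling reveals a process. *Annals of Probability*, vol. 18, no. 3, 1990.

[8] D. Ryabko. An impossibility result for process discrimination. arXiv:0809.1053, 2008.

[9] A. B. Nobel. Hypothesis testing for families of ergodic processes. *Bernoulli*, vol. 12, no. 2, 2006.

[10] D. Gale, V. Klee, and R. T. Rockafellar. Convex functions on convex polytopes. *Proceedings of the American Mathematical Society*, vol. 19, 1968.

[11] L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control*, vol. 56, no. 4, 2011.

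[12] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the max-weight policy with applications to state space collapse. *Stochastic Systems*, vol. 10, no. 3, 2020.

[13] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. arXiv:1105.4681, 2011.

[14] M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Annals of Probability*, vol. 28, no. 2, 2000.

[15] M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, vol. 33, no. 2, 2005.

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, vol. 49, 1952.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
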